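# Tight Sample Bounds for Prophet Inequalities with Log-Concave Distributional Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the total number of samples needed to learn a $(1+\varepsilon)$-approximation of the optimal stopping strategy for $n$ independent, non-negative, log-concave values that arrive in a fixed order. Diakonikolas, Kontonis, Tzamos, Vakilian and Zarifis (2021) proved that $\widetilde O(n^3/\varepsilon^2)$ samples suffice and asked for the right dependence on $n$.

We determine the answer up to constant factors. For $n\ge3$, sufficiently small $\varepsilon$ and success probability $2/3$, it is
$$\Theta\left(\frac{n}{\varepsilon^2\log^2\min\{n,1/\varepsilon\}}\right).$$
The lower bound holds for learners that choose adaptively which distribution to sample. Two rounds of sampling attain it, whereas one round requires $\Theta(n/\varepsilon^2)$ samples. If samples can be conditioned on upper tails, the complexity falls to $n+1/\varepsilon^2$, up to a factor $O(\log^2(1/\varepsilon))$. For ski-rental under arbitrary distributions, $\Theta(1/\varepsilon^2)$ conditional samples are necessary and sufficient, improving the earlier bound of $O(1/\varepsilon^4)$.

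## 1. Introduction

An online algorithm must act before it has seen its whole input, but it often has records of earlier inputs. Diakonikolas et al. (2021) modeled these records as *distributional advice*: the algorithm receives samples from the input distribution and is compared with the best online algorithm that knows the distribution. For ski-rental and prophet inequalities, they showed that no finite number of samples gives a near-optimal multiplicative guarantee in general, while polynomially many suffice under log-concavity.

Their bound for log-concave ski-rental is nearly tight. For the prophet inequality, they left a gap between $\Omega(n)$ and $\widetilde O(n^3/\varepsilon^2)$ samples in total.

In this work we close the gap. The main difficulty is that a learner need not spread its samples evenly. The usual $\Omega(1/\varepsilon^2)$ lower bound places all the uncertainty in one distribution. A learner can locate that distribution and ignore the others, so such instances only force $\Omega(n+1/\varepsilon^2)$ samples. We show that uneven sampling does help, and that it saves exactly a squared logarithm.

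### 1.1. Problem Statement

Independent non-negative values $X_i\sim D_i$ arrive in the order $i=1,\dots,n$. A *strategy* accepts at most one of them, on arrival. It may be randomized and may depend on the earlier values. Its *gain* is the expected accepted value. The optimal gain is $\mathrm{OPT}=V_1$, where
$$V_{n+1}=0,\qquad V_i=V_{i+1}+\mathbf E[(X_i-V_{i+1})_+].$$
A strategy $\mathcal A$ is *$\varepsilon$-optimal* if $\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{gain}(\mathcal A)$.

A *learner* repeatedly chooses an index $i$ and receives a fresh sample from $D_i$. It then outputs a strategy. We call it an *$(\varepsilon,\delta)$-learner* if its output is $\varepsilon$-optimal with probability at least $1-\delta$ whenever every $D_i$ has a log-concave density. It is *non-adaptive* if it fixes the number of samples from each $D_i$ before seeing any. Our upper bounds hold on every run, and our lower bounds apply even to the expected number of samples. We ask:

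> *How many samples does an $(\varepsilon,\delta)$-learner need in total, and how much does it gain by choosing where to sample?*

### 1.2. Our Results

**Prophet Inequality.** Throughout, $K=\min\{n,1/\varepsilon\}$. Our main result is the following.

**Result 1.** *Let $n\ge3$, $\varepsilon\le10^{-5}$ and $e^{-1/\varepsilon}\le\delta\le1/3$. The optimal sample complexity of an $(\varepsilon,\delta)$-learner is*
$$\Theta\left(\frac{n\log(1/\delta)}{\varepsilon^2\log^2K}\right),$$
*and two rounds of sampling attain it. For non-adaptive learners it is $\Theta(n\log(1/\delta)/\varepsilon^2)$ (see Lemma 2.3 and Theorems 2.4, 2.6 and 2.7).*

The lower bound uses only uniform and two-piece exponential densities. When $n$ is large, it hides $\mathrm{poly}(1/\varepsilon)$ exponentials among truncated copies and forces the learner to count them approximately.

The upper bound rests on a dichotomy. Only a few distributions can contribute a noticeable share of $\mathrm{OPT}$. When any other one exceeds its threshold, it does so by only $O(\mathrm{OPT}/\log K)$ on average.

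**Stronger Sampling Models.** Diakonikolas et al. also consider *conditional samples*. Here the learner names a point $t$ and receives a sample conditioned on $[t,\infty)$. We assume that the oracle reports when this set has probability zero. With this oracle, the product of $n$ and $1/\varepsilon^2$ becomes a sum.

**Result 2.** *For $n\ge3$ and $\varepsilon\le10^{-5}$, an $(\varepsilon,1/3)$-learner needs $\Omega(n+1/\varepsilon^2)$ conditional samples, and $O((n+1/\varepsilon^2)\log^2(1/\varepsilon))$ suffice (see Theorem 3.1).*

We also settle the problem for which they used this oracle.

**Result 3.** *For ski-rental under arbitrary distributions and small $\varepsilon$, $\Theta(1/\varepsilon^2)$ conditional samples are necessary and sufficient to obtain a $(1+\varepsilon)$-approximation with probability $2/3$ (see Theorem 3.3).*

*Table 1.* Total sample complexity for success probability $2/3$. The prophet rows assume log-concave distributions.

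| Setting | Diakonikolas et al. | This work |
|---|---|---|
| Prophet, adaptive | $\Omega(n)$, $\widetilde O(n^3\varepsilon^{-2})$ | $\Theta(n\varepsilon^{-2}/\log^2K)$ |
| Prophet, non-adaptive | $\Omega(n)$, $\widetilde O(n^3\varepsilon^{-2})$ | $\Theta(n\varepsilon^{-2})$ |
| Prophet, conditional | not studied | $\widetilde\Theta(n+\varepsilon^{-2})$ |
| Ski-rental, conditional | $O(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-2})$ |

### 1.3. Related Work

**Learning Online Strategies.** Rubinstein et al. (2020) and Cristi & Ziliotto (2024) use samples to compete with the expected maximum. Against the online optimum, Guo et al. (2021) obtain additive error $\varepsilon$ for values in $[0,1]$ from $\widetilde O(n/\varepsilon^2)$ samples per distribution. Gatmiry et al. (2024) and Wang (2026) study repeated play with partial feedback, and Kim et al. (2026) study parametric families. For ski-rental, Cui & Dinitz (2026) and Kim & Fan (2026) take a predicted distribution as advice.

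**Comparison with (Jin et al., 2024).** The closest result is due to Jin, Kesselheim, Ma and Singla. For values in $[0,1]$, they show that $O(\log^2(1/\delta)/\varepsilon^2)$ samples of the whole vector give additive error $\varepsilon$. For constant $\delta$, this is optimal in their model and amounts to $O(n/\varepsilon^2)$ individual samples. Our Subsection 2.1 adapts their martingale analysis to unbounded values. The new parts of Result 1 are the algorithm that goes below $n/\varepsilon^2$ and the matching lower bound against adaptive allocation. No such saving is possible for general bounded values (Remark 2.8).

**Sources of Techniques.** Perturbing the top $1/n$ quantile of $n$ distributions is a familiar device in auction lower bounds (Cole & Roughgarden, 2014; Guo et al., 2019). We use it when $n=O(\varepsilon^{-3})$. On its own it loses a factor $\log^2n$, so large $n$ requires a different construction. Turning the first decision into a hypothesis test is also standard; see Gatmiry et al. (2024).

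Our conditional estimator builds on rare-event estimators of Guyader et al. (2011) and Huber & Schott (2011), with random truncation as in Walter (2017). Hu et al. (2021) obtain related savings in auction design. Their oracle conditions on *quantile* intervals, so the probability of the conditioning event is known, whereas we must estimate it.

## 2. Prophet Inequality

This section proves Result 1. Subsection 2.1 analyzes backward induction from estimates, Subsection 2.2 gives the two-round learner, and Subsection 2.3 proves the lower bounds.

### 2.1. Backward Induction from Samples

For a non-negative random variable $X$ and $t\ge0$, write
$$p(t)=\Pr[X>t],\qquad g(t)=\mathbf E[(X-t)_+],\qquad r(t)=g(t)/p(t),$$
with $r(t)=0$ if $p(t)=0$. A subscript $i$ refers to $D_i$.

Let $\mathcal M$ be the class of distributions on $[0,\infty)$ that have a density, a finite mean and non-increasing $r$. It contains every density with a non-decreasing hazard rate, and hence every log-concave density (Bagnoli & Bergstrom, 2005). All our prophet upper bounds hold on $\mathcal M$. Note that $r_i(t)\le r_i(0)=\mathbf E[X_i]\le\mathrm{OPT}$.

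**Lemma 2.1.** *Let the law of $X$ lie in $\mathcal M$, let $p(t)>0$, and let $Y$ be distributed as $X-t$ given $X>t$. Then:*

1. *$\mathbf E[Y^j]\le j!\,r(t)^j$ for all integers $j\ge1$;*
2. *$\Pr[Y\le y]\le y/r(t)$ for all $y\ge0$;*
3. *$g(t)\ge e^{-(1+t)/r(t)}$.*

*Proof.* Put $r=r(t)$. Monotonicity gives $\mathbf E[(Y-y)_+]\le r\Pr[Y>y]$. Hence, for $j\ge2$,
$$\mathbf E[Y^j]=j(j-1)\int_0^\infty y^{j-2}\,\mathbf E[(Y-y)_+]\,dy\le jr\,\mathbf E[Y^{j-1}],$$
which proves part 1. Part 2 follows from $r\le y+\mathbf E[(Y-y)_+]\le y+r\Pr[Y>y]$. For part 3, we have $(\ln g)'(u)=-1/r(u)\ge-1/r$ on $[0,t]$, and $g(0)=r(0)\ge r\ge e^{-1/r}$. □

Our learners all use the following template.

> **Algorithm 1** Estimated backward induction
>
> 1. Set $\hat V_{n+1}=0$.
> 2. For $i=n,\dots,1$, compute an estimate $G_i\ge0$ of $g_i(\hat V_{i+1})$ from fresh samples of $D_i$, and set $\hat V_i=\hat V_{i+1}+G_i$.
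> 3. Return the strategy $\mathcal A$ that accepts the first $X_i>\hat V_{i+1}$.

Let $\hat p_i,\hat g_i,\hat r_i$ be the true functions $p_i,g_i,r_i$ evaluated at $\hat V_{i+1}$, and let $\xi_i=G_i-\hat g_i$. For $A\subseteq[n]$, define
$$\Xi(A)=\max_{\text{intervals }I}\Big|\sum_{i\in A\cap I}\xi_i\Big|,\qquad \Xi=\Xi([n]).$$
Summation by parts shows that, for non-increasing weights $(c_i)_{i\in A}$ in $[0,c]$,
$$\Big|\sum_{i\in A}c_i\xi_i\Big|\le c\,\Xi(A).\tag{1}$$
Finally, let $R_i=\prod_{j<i}(1-p_j(V_{j+1}))$ and $\hat R_i=\prod_{j<i}(1-\hat p_j)$. These are the probabilities that the optimal and the learned strategy reach $X_i$.

**Lemma 2.2.** *For any estimates, $|\hat V_i-V_i|\le\Xi$ for all $i$, and*
$$\mathrm{OPT}-\mathrm{gain}(\mathcal A)\le\sum_i(\hat R_i-R_i)\xi_i\le2\Xi.$$

*Proof.* Let $W_i$ be the gain of $\mathcal A$ when started at $i$. Then $W_i=\hat g_i+\hat p_i\hat V_{i+1}+(1-\hat p_i)W_{i+1}$, so
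$$\hat V_i-W_i=(1-\hat p_i)(\hat V_{i+1}-W_{i+1})+\xi_i.$$
Since $g_i$ is convex with derivative $-p_i$,
$$\hat V_i-V_i\ge(1-p_i(V_{i+1}))(\hat V_{i+1}-V_{i+1})+\xi_i.$$
Unrolling both relations from $i=1$ and applying (1) bounds the loss. Unrolling them from a general $i$ and using $W_i\le V_i$ gives $-\Xi\le\hat V_i-V_i\le\hat V_i-W_i\le\Xi$. □

In the rest of this section, $G_i$ is the average of $(X-\hat V_{i+1})_+$ over $m_i$ samples, where the $m_i$ are fixed before the run. The procedure commutes with scaling, so we analyze it with $\mathrm{OPT}=1$. Put
$$\sigma_i^2=\hat p_i\hat r_i^2/m_i=\hat g_i\hat r_i/m_i.$$

**Lemma 2.3.** *Let all $D_i\in\mathcal M$ and $\mathrm{OPT}=1$. Fix $A\subseteq[n]$, $x>0$ and $0<\lambda\le\min_i m_i/2$. With probability at least $1-2e^{-x}$,*
$$\Xi(A)\le\frac{2x}{\lambda}+4\lambda\sum_{i\in A}\sigma_i^2.\tag{2}$$
*Moreover, if $\eta\in(0,1]$ and every $m_i\ge128x/\eta^2$, then $\Xi\le\eta$ with probability at least $1-2e^{-x}$.*

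*Proof.* Condition on the samples used before index $i$ is processed, and let $U=(X_i-\hat V_{i+1})_+$. By Lemma 2.1(1) and $\hat r_i\le1$,
$$\mathbf E\,e^{\pm\lambda U/m_i}\le1\pm\frac{\lambda\hat g_i}{m_i}+\hat p_i\sum_{j\ge2}\Big(\frac{\lambda\hat r_i}{m_i}\Big)^j\le\exp\Big(\frac{\pm\lambda\hat g_i+2\lambda^2\sigma_i^2}{m_i}\Big).$$
Thus $\exp\big(\sum_{i\in A,\,i\ge j}(\pm\lambda\xi_i-2\lambda^2\sigma_i^2)\big)$ is a supermartingale as $j$ decreases. By the maximal inequality, both versions stay below $e^x$ with probability at least $1-2e^{-x}$. Every interval sum is a difference of two suffix sums, which gives (2).

For the second statement, Lemma 2.2 gives
$$\sum_i\hat g_i=\hat V_1-\sum_i\xi_i\le1+2\Xi.\tag{3}$$
With $A=[n]$ and $\lambda=8x/\eta$, inequality (2) yields $\Xi\le\eta/4+(\eta/4)(1+2\Xi)$. Hence $\Xi\le\eta$. □

Taking $\eta=\varepsilon/4$ and $x=\ln(2/\delta)$ gives a non-adaptive learner with $O(n\log(1/\delta)/\varepsilon^2)$ samples.

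### 2.2. Two-Round Guarantee for Log-Concave Distributions

**Theorem 2.4.** *Let $n\ge3$ and $\varepsilon,\delta\in(0,1/3]$. There is a learner that draws $O(n\log(1/\delta)/(\varepsilon\log K)^2)$ samples in at most two rounds and runs in time linear in this number. Whenever all $D_i\in\mathcal M$, its output is $\varepsilon$-optimal with probability at least $1-\delta$.*

One factor of $\log K$ comes from the small mean excess of most distributions. The other comes from the weights in Lemma 2.2: an error matters little if both strategies are likely to stop before reaching it.

*Proof.* If $K<10^6$, we use the non-adaptive learner. Otherwise, set
$$\kappa=\ln K,\quad\eta=K^{-1/2},\quad\ell=\ln\frac8\delta,\quad m=\Big\lceil\frac{128\ell}{\varepsilon^2\kappa^2}\Big\rceil,\quad m^+=\Big\lceil\frac{128\ell}{\varepsilon^2}\Big\rceil.$$
Since $10^6\le K\le1/\varepsilon$, we have
$$4\kappa^2\eta\le1,\qquad5\eta\le e^{-\kappa/4},\qquad m\ge128\ell/\varepsilon\ge128\ell/\eta^2.$$

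> **Algorithm 2** Two-round learner
>
> 1. Run Algorithm 1 with $m$ samples from each $D_i$, obtaining values $\tilde V_i$.
> 2. Call $i$ *heavy* if $\tilde V_i-\tilde V_{i+1}>\eta\tilde V_1$, and *light* otherwise.
> 3. Run Algorithm 1 afresh, with $m^+$ samples for heavy indices and $m$ for light ones. Return its strategy.

At most $\sqrt K\le n/\kappa^2$ indices are heavy, so the number of samples is $O(n\ell/(\varepsilon\kappa)^2)$. Normalize $\mathrm{OPT}=1$. We show that the loss is at most $70\varepsilon$ with probability at least $1-\delta$. Running the algorithm with $\varepsilon/140$ then proves the theorem.

**Light indices have small mean excess.** By Lemmas 2.2 and 2.3, except with probability $2e^{-\ell}$ we have $|\tilde V_i-V_i|\le\eta$ for all $i$. Fix such a first round, and put $t_i=(V_{i+1}-\eta)_+\le1$. For a light index,
$$g_i(V_{i+1})=V_i-V_{i+1}\le\eta(1+\eta)+2\eta\le4\eta.$$
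Since $g_i$ is $1$-Lipschitz, $g_i(t_i)\le5\eta\le e^{-\kappa/4}$. Lemma 2.1(3) now gives
$$r_i(t_i)\le8/\kappa\qquad\text{for every light }i.\tag{4}$$

**Grouping the indices.** Let $B_0$ consist of the heavy indices and the light indices with $r_i(t_i)\le1/\kappa^2$. For each remaining index, put $q_i=p_i(t_i)$. Scan these indices in increasing order and split them into groups $B_1,B_2,\dots$, closing a group as soon as its $q_i$ sum to at least $1$. Every such group has sum at most $2$. None of the sets $B_j$ depends on the second round.

From now on, $\hat V_i$, $\xi_i$ and $\Xi$ refer to the second round. Except with probability $2e^{-\ell}$, we have $\Xi\le\eta$. On this event, both $V_{i+1}$ and $\hat V_{i+1}$ lie in $[t_i,t_i+2\eta]$. This has two consequences.

First,
$$\sum_{i\in B_j}\sigma_i^2\le\varepsilon^2/\ell\qquad\text{for every }j\ge0.\tag{5}$$
Indeed, every $i\in B_0$ has $\hat r_i/m_i\le\varepsilon^2/(128\ell)$, and $\sum_i\hat g_i\le3$ by (3). For $i\notin B_0$, inequality (4) gives $\sigma_i^2\le64q_i/(\kappa^2m)\le q_i\varepsilon^2/(2\ell)$.

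Second, for $i\notin B_0$, Lemma 2.1(2) gives $p_i(t_i+2\eta)\ge(1-2\eta\kappa^2)q_i\ge q_i/2$. Either strategy, on reaching such an index, therefore stops with probability at least $q_i/2$. It follows that
$$R_i,\hat R_i\le e^{-(j-1)/2}\qquad\text{for }i\in B_j,\ j\ge1.\tag{6}$$

**Adding the errors.** Apply (2) to each $B_j$ with $\lambda=\ell/\varepsilon$ and $x=(j+1)\ell$. The failure probabilities sum to at most $4e^{-\ell}$. Together with (5), this gives $\Xi(B_j)\le(2j+6)\varepsilon$ for all $j\ge0$. By Lemma 2.2, (1) and (6),
$$\mathrm{OPT}-\mathrm{gain}(\mathcal A)\le2\varepsilon\Big(6+\sum_{j\ge1}(2j+6)e^{-(j-1)/2}\Big)\le70\varepsilon.$$
The total failure probability is at most $8e^{-\ell}=\delta$. □

### 2.3. Sample Complexity Lower Bounds

We first show that a learner must estimate the continuation value $V_2$. The learner's *transcript* consists of its random bits, its queries and their answers.

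**Lemma 2.5.** *Let $\delta\le1/3$, $0<v^-<v^+$ and $\Delta=v^+-v^->6\varepsilon v^+$. Let $D_1$ be uniform on the middle third of $[v^-,v^+]$. Let $\Pi^-$ and $\Pi^+$ be priors on log-concave $(D_2,\dots,D_n)$ under which, respectively, $V_2\le v^-$ and $V_2\ge v^+$ with probability at least $1-\delta/10$.*

*Then the output of any $(\varepsilon,\delta)$-learner identifies the prior with error probability at most $1.1\delta$ under each prior. Consequently, the laws $P^\pm$ of its transcript satisfy $\mathrm{KL}(P^-\|P^+)=\Omega(\log(1/\delta))$.*

*Proof.* Consider a strategy that accepts $X_1$ with probability $z$. After rejecting $X_1$, it gains at most $V_2$ in expectation.

If $V_2\le v^-$, then $\mathrm{OPT}=\mathbf E[X_1]\le v^+$ and the strategy loses at least $(1-z)\Delta/3$. If $V_2\ge v^+$, then $\mathrm{OPT}=V_2$ and $X_1\le(1-\Delta/(3v^+))V_2$, so it loses at least a fraction $z\Delta/(3v^+)$ of $\mathrm{OPT}$.

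An $\varepsilon$-optimal strategy thus has $z>1/2$ in the first case and $z<1/2$ in the second. This gives the test. With $\delta'=1.1\delta$, data processing yields
$$\mathrm{KL}(P^-\|P^+)\ge(1-2\delta')\ln\frac{1-\delta'}{\delta'}=\Omega(\log(1/\delta)).\qquad□$$

By the chain rule, $\mathrm{KL}(P^-\|P^+)$ is the $P^-$-expectation of a sum over the queries. Each term is the divergence between the two conditional laws of the answer given the past. We call this term the *information* of the query.

**Theorem 2.6.** *Let $n\ge3$, $\varepsilon\le10^{-5}$ and $e^{-1/\varepsilon}\le\delta\le1/3$. Every $(\varepsilon,\delta)$-learner draws $\Omega(n\log(1/\delta)/(\varepsilon\log K)^2)$ samples in expectation on some log-concave instance.*

*Proof.* Let $n'=n-2$ and $h=\lceil\varepsilon^{-3}\rceil$. Put $k=n'$ if $n'<2h$, and $k=h$ otherwise. Define
$$q=\frac1{2k},\qquad L=\ln\frac1q,\qquad\alpha=130\,\varepsilon L.$$
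Since $2k\le\min\{2n,8\varepsilon^{-3}\}$, we have $\ln2\le L\le4\ln K$ and $\alpha\le1/2$.

We construct priors that satisfy Lemma 2.5 and under which every query has information at most $4\alpha^2/n'$. The expected number of queries under $\Pi^-$ is then $\Omega(n'\log(1/\delta)/\alpha^2)$, which proves the theorem.

For $a\in[0,1]$, let $Z_a=1-q+qa$, and let $F_a$ have density
$$f_a(x)=\frac{L}{Z_a}\cdot\begin{cases}e^{-Lx},&0\le x\le1,\\ q\,e^{-L(x-1)/a},&x>1.\end{cases}$$
For $a=0$, the second piece is zero. Thus $F_1$ is exponential and $F_0$ is its truncation to $[0,1]$. For $a>0$, the function $\ln f_a$ is continuous with slopes $-L$ and then $-L/a\le-L$. Every $F_a$ is therefore log-concave.

Let $D_n$ be uniform on $[0,2]$, so that $V_n=1$. Each of $D_2,\dots,D_{n-1}$ will be some $F_a$. Write a continuation value as $1+w/L$ with $w\ge0$. One backward step through $F_a$ increases $w$ by
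$$\frac{qa^2}{Z_a}e^{-w/a}\le aq\,e^{-w},\tag{7}$$
where we used $Z_a\ge a$. The increase is zero for $a=0$, and equality holds for $a=1$. Let $w_0=0$ and $w_{j+1}=w_j+qe^{-w_j}$. Then $w_j\le1/2$ for $j\le k$.

In both cases below, we will have $v^+\le1+1/(2L)<2$ and $\Delta\ge\alpha/(10L)=13\varepsilon$. Hence $\Delta>6\varepsilon v^+$, as Lemma 2.5 requires.

**Case 1: $n'<2h$.** All $k=n'$ middle distributions equal $F_1$ under $\Pi^+$, and $F_a$ with $a=1-\alpha$ under $\Pi^-$. Let $w'_j\le1/2$ be the value of $w$ after $j\le k$ steps through $F_a$. By (7) and induction, $d_j=w_j-w'_j$ is non-negative and satisfies
$$d_{j+1}\ge d_j+q(e^{-w_j}-e^{-w'_j})+\alpha qe^{-w'_j}\ge(1-q)d_j+\alpha qe^{-1/2}.$$
Therefore $d_k\ge k(1-q)^k\alpha qe^{-1/2}\ge\alpha/10$. We take $v^+=1+w_k/L$ and $v^-=1+w'_k/L$.

Queries to $D_1$ and $D_n$ have no information. Using $-\ln Z_a\le(1-Z_a)/Z_a=q\alpha/Z_a$, any other query has information
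$$\mathrm{KL}(F_a\|F_1)=-\ln Z_a-\frac{qa\alpha}{Z_a}\le\frac{q\alpha^2}{Z_a}\le\frac{\alpha^2}{n'}.$$

**Case 2: $n'\ge2h$.** Let $\theta^+=k/n'\le1/2$ and $\theta^-=(1-\alpha)\theta^+$. Under $\Pi^\pm$, each middle distribution is independently $F_1$ with probability $\theta^\pm$, and $F_0$ otherwise. If $N$ of them equal $F_1$, then $V_2=1+w_N/L$, whatever their positions. Put
$$j^+=\lceil k(1-\alpha/3)\rceil,\qquad j^-=\lfloor k(1-2\alpha/3)\rfloor,\qquad v^\pm=1+w_{j^\pm}/L.$$
Then $w_{j^+}-w_{j^-}\ge(k\alpha/3)qe^{-1/2}\ge\alpha/10$.

The mean of $N$ is $k$ under $\Pi^+$ and $(1-\alpha)k$ under $\Pi^-$. By Chernoff bounds, the events $N<j^+$ under $\Pi^+$ and $N>j^-$ under $\Pi^-$ each have probability at most
$$e^{-k\alpha^2/18}\le e^{-900/\varepsilon}\le\delta/10.$$

It remains to bound the information of a query to a middle index $i$. Both priors are products, and queries are chosen from the past transcript. The posterior of $D_i$ thus depends only on the earlier samples from $D_i$. If one of them exceeded $1$, then $D_i=F_1$ under both priors and the information is zero.

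Otherwise, suppose that there were $j\ge0$ such samples, all in $[0,1]$. Their likelihood ratio between $F_1$ and $F_0$ is $s=(1-q)^j$. The next sample exceeds $1$ with probability
$$\pi^\pm=q\,\frac{\theta^\pm s}{1-\theta^\pm(1-s)}\le q\theta^+=\frac1{2n'}.$$
Given the side of $1$ on which it falls, its law is the same under both priors. Since $\theta^+\le1/2$,
$$1\ge\frac{\pi^-}{\pi^+}=(1-\alpha)\Big(1-\frac{\alpha\theta^+(1-s)}{1-\theta^-(1-s)}\Big)\ge1-2\alpha.$$
Bounding the KL divergence by the $\chi^2$ divergence, the information is at most
$$\frac{(\pi^+-\pi^-)^2}{\pi^+(1-\pi^+)}\le8\alpha^2\pi^+\le\frac{4\alpha^2}{n'}.\qquad□$$

Next, we show that the second round of Algorithm 2 is necessary.

**Theorem 2.7.** *Let $n\ge2$, $\varepsilon\le10^{-5}$ and $\delta\le1/3$. Every non-adaptive $(\varepsilon,\delta)$-learner draws $\Omega(n\log(1/\delta)/\varepsilon^2)$ samples in expectation.*

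*Proof.* Fix $i\ge2$. Let $D_j$ be uniform on $[0,\varepsilon]$ for $j\notin\{1,i\}$. Let $D_i$ be exponential, with mean $\mu=1$ under $\Pi^-$ and $\mu=1+14\varepsilon$ under $\Pi^+$. Since $\mu\le V_2\le\mu+\varepsilon$, Lemma 2.5 applies with $v^-=1+\varepsilon$ and $v^+=1+14\varepsilon$.

A query to $D_i$ has information $O(\varepsilon^2)$, and other queries have none. The learner therefore draws $\Omega(\log(1/\delta)/\varepsilon^2)$ samples from $D_i$ in expectation. Its allocation does not depend on the instance, so we may sum over $i$. □

**Remark 2.8.** For arbitrary distributions on $[0,1]$ and small additive error $\varepsilon$, even adaptive learners need $\Omega(n\log(1/\delta)/\varepsilon^2)$ samples. Let $D_2,\dots,D_n$ be Bernoulli with mean $a/(2(n-1))$, where $a\in\{1-25\varepsilon,1\}$. Since $dV_2/da\ge1/4$ on $[0,1]$, the two values of $V_2$ differ by more than $6\varepsilon$. The test of Lemma 2.5 then applies with additive losses, and each query has information $O(\varepsilon^2/n)$.

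## 3. Conditional Sampling

This section proves Results 2 and 3.

### 3.1. Prophet Inequality under Log-Concave Distributions

**Theorem 3.1.** *Let $n\ge3$ and $\varepsilon\le10^{-5}$. There is a learner that draws $O((n+\varepsilon^{-2})\log^2(1/\varepsilon))$ conditional samples and, whenever all $D_i\in\mathcal M$, outputs an $\varepsilon$-optimal strategy with probability at least $2/3$. Every $(\varepsilon,1/3)$-learner needs $\Omega(n+\varepsilon^{-2})$ conditional samples.*

The upper bound uses an unbiased estimator of $g(t)$ whose cost, apart from a small overhead, is proportional to $g(t)$. These costs telescope along the backward induction.

**Lemma 3.2.** *Let the law of $X$ lie in $\mathcal M$ with $\mathbf E[X]\le1$. Given $t\ge0$ and $\beta\in(0,1/e]$, one can compute $G\ge0$ with $\mathbf E[G]=g(t)$ and $\mathbf{Var}[G]\le66\beta g(t)$, using $O((1+g(t)/\beta)\log^2(1/\beta))$ conditional samples in expectation.*

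*Proof.* We omit the argument $t$ from $p,g,r$. Set $\Lambda=\ln(1/\beta)$, $k=\lceil\Lambda\rceil+1$, $\rho=1-1/k$ and $M_0=\lceil k\Lambda\rceil$, so that $\rho^{M_0}\le\beta$.

A *chain* starts with an ordinary sample. It then repeatedly draws a sample conditioned on being at least the previous one, until a value exceeds $t$. Call the values at most $t$ *low*. For $k$ independent chains, let $M$ be the total number of low values, and let $Y_1,\dots,Y_k$ be the final excesses over $t$. We use two procedures.

- A *trial* runs $k$ chains in turn. After each low value beyond the first $M_0$, it aborts with probability $1/k$ and outputs $Z=0$. If it finishes, it outputs $Z=\rho^{\min\{M,M_0\}}Y_1$.
- The *pilot* runs $k$ chains in turn. If it sees $M_0$ low values, it stops and outputs $J=1$. Otherwise it outputs $J=\lceil\rho^M\max\{Y_1,Y_2\}/\beta\rceil$.

We run the pilot and let $G$ be the average of $J$ fresh trials. Each procedure uses at most $M_0+2k=O(\Lambda^2)$ samples in expectation. If $p=0$, then $J=1$ and $G=0$, so assume $p>0$.

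The map $x\mapsto-\ln\Pr[X>x]$ sends a chain to the successive points of a unit-rate Poisson process. For chains run to completion, $M$ is therefore Poisson with mean $k\ln(1/p)$. The $Y_j$ are independent of $M$ and of each other, with the law in Lemma 2.1. From $\mathbf E[z^M]=p^{k(1-z)}$ we obtain
$$\mathbf E[\rho^M]=p,\qquad\mathbf E[\rho^{2M}]=p^{2-1/k},\qquad\mathbf E[\rho^{-M}]=p^{-1-1/(k-1)}.$$

Given its chains, a trial finishes with probability $\rho^{(M-M_0)_+}$. Hence $\mathbf E[Z]=pr=g$, and
$$\mathbf E[Z^2]\le2r^2\,\mathbf E[\rho^M(\rho^M+\beta)]\le8r^2p\max\{p,\beta\}.$$
The last step uses $p^{1-1/k}\le e\max\{p,\beta\}$. Also $\mathbf E[J]\le1+2g/\beta$. This proves unbiasedness and the sample bound.

For the variance, we have $\mathbf{Var}[G]=\mathbf{Var}[Z]\,\mathbf E[1/J]$. If $p\le\beta$, this is at most $8\beta g$, because $r\le1$. Suppose that $p>\beta$. In both branches of the pilot, its completed chains satisfy
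$$\frac1J\le\beta\rho^{-M}\Big(1+\frac1{\max\{Y_1,Y_2\}}\Big).$$
By Lemma 2.1(2),
$$\mathbf E\Big[\frac1{\max\{Y_1,Y_2\}}\Big]\le\int_0^\infty\min\{1,(ur)^{-2}\}\,du=\frac2r.$$
Thus $\mathbf E[1/J]\le\beta\cdot(e/p)\cdot(3/r)$, and $\mathbf{Var}[G]\le8g^2\cdot3e\beta/g\le66\beta g$. □

*Proof of Theorem 3.1.* First run Algorithm 1 with $O(1)$ ordinary samples per distribution. By Lemmas 2.2 and 2.3, its value $\tilde V_1$ is within $\mathrm{OPT}/2$ of $\mathrm{OPT}$ with probability at least $9/10$. Condition on this event and divide all values by $2\tilde V_1$, so that $1/3\le\mathrm{OPT}\le1$.

Now run Algorithm 1 with the estimator of Lemma 3.2 and $\beta=c\varepsilon^2$, for a small constant $c$. The $\xi_i$ are martingale differences in the order of processing. Let $\Gamma=\sum_i\mathbf E[\hat g_i]=\mathbf E[\hat V_1]$. This is finite, and it is at most $1+\mathbf E[\Xi]$ by Lemma 2.2. Doob's $L^2$ inequality gives
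$$(\mathbf E[\Xi])^2\le16\sum_i\mathbf E[\xi_i^2]\le1056\,\beta\,(1+\mathbf E[\Xi]).$$
For small $c$, it follows that $\mathbf E[\Xi]\le46\sqrt\beta$ and $\Gamma\le2$. By Markov's inequality and Lemma 2.2, the loss is at most $920\sqrt\beta\le(\varepsilon/2)\mathrm{OPT}$ with probability at least $9/10$.

The expected number of samples is $O((n+2/\beta)\log^2(1/\beta))$. We stop if the learner exceeds ten times this bound. The total failure probability is at most $3/10$.

For the lower bound, a conditional sample of an exponential at $t\ge0$ is $t$ plus an ordinary sample. The instance of Theorem 2.7 with $i=2$ therefore still requires $\Omega(\varepsilon^{-2})$ queries.

To obtain $\Omega(n)$, let $D_2,\dots,D_n$ be uniform on $[0,1]$ under $\Pi^-$. Under $\Pi^+$, replace one of them, chosen uniformly, by the uniform distribution on $[2,3]$. Lemma 2.5 applies with $v^-=1$ and $v^+=2$, so $P^-$ and $P^+$ have total variation distance $\Omega(1)$. The two transcripts can be coupled to agree until the chosen index is queried. If the learner makes $Q$ queries in expectation under $\Pi^-$, this happens with probability at most $Q/(n-1)$. □

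### 3.2. Ski-Rental under Arbitrary Distributions

Rescale time so that the skis cost $1$. Let $x\ge0$ be the random length of the season, and let $S(t)=\Pr[x\ge t]$. Buying at time $T$ has expected cost
$$c(T)=\int_0^TS(t)\,dt+S(T),$$
and $\mathrm{OPT}=\inf_Tc(T)$. Renting forever is the limit $T\to\infty$.

**Theorem 3.3.** *Let $\varepsilon\le1/30$. For an arbitrary distribution on $[0,\infty)$, $O(1/\varepsilon^2)$ conditional samples suffice to find, with probability at least $2/3$, a time $T$ with $c(T)\le(1+\varepsilon)\mathrm{OPT}$. Moreover, $\Omega(1/\varepsilon^2)$ conditional samples are necessary, even for exponential distributions and randomized strategies.*

*Proof.* It suffices to achieve ratio $1+O(\varepsilon)$ when $1/(2\varepsilon)$ is an integer. For $T\le T'$,
$$c(T')\le c(T)+(T'-T)S(T)-(S(T)-S(T')).$$
This has two consequences. First, since $S(T)\le c(T)$, the infimum $c^*$ of $c$ over the grid $\{0,\varepsilon,2\varepsilon,\dots\}$ is at most $(1+\varepsilon)\mathrm{OPT}$. Second,
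$$S(t+\tfrac12)\le S(t)/2\quad\Longrightarrow\quad c(t+\tfrac12)\le c(t).\tag{8}$$

**Coarse search.** Put $h=\lceil\log_2(1/\varepsilon)\rceil+1$ and $J=\lceil\log_{4/3}(1/\varepsilon)\rceil$. At each grid point $t\le h+2J$, estimate the ratios $S(t+\frac12)/S(t)$ and $S(t+2)/S(t)$ to within $1/8$. Where $S(t)=0$, set both the ratios and their estimates to zero. By Hoeffding's inequality, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ samples make all the estimates accurate with probability at least $9/10$. Assume that they are.

Let $s$ be the first grid point in $[0,h]$ whose first estimate exceeds $3/8$. If there is none, we output $h$. In that case, (8) shows that $c^*$ is the infimum over grid points $T\ge h$, so $c^*\ge\int_0^hS\ge\varepsilon S(\varepsilon)$. Also $S(h)\le4^{-(h-1)}S(\varepsilon)\le\varepsilon^2S(\varepsilon)$, and hence $c(h)\le(1+\varepsilon)c^*$.

If $s$ exists, (8) shows that $c^*$ is the infimum over grid points $T\ge s$. Since $S(s+\frac12)\ge S(s)/4>0$, every such $T$ has $c(T)\ge S(s)/8$. Thus $S(s)\le8c^*$.

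Let $u$ be the first of $s,s+2,\dots,s+2(J-1)$ whose second estimate exceeds $5/8$, or $u=s+2J$ if there is none. Then
$$S(s+2j)\le(3/4)^jS(s)\qquad\text{whenever }s+2j\le u.\tag{9}$$
Either $S(u+2)\ge S(u)/2$ or $S(u)\le\varepsilon S(s)$. In both cases, every $T\ge u+2$ satisfies
$$c(T)\ge\int_0^uS+2S(u+2)\ge c(u)-\varepsilon S(s).$$
Some grid point of $[s,u+2]$ therefore costs at most $c^*+\varepsilon S(s)$.

**Fine estimation.** Draw $m$ samples conditioned on $x\ge s$, and let $\hat S$ be their empirical survival function. Output the grid point of $[s,u+2]$ that minimizes $\int_s^T\hat S+\hat S(T)$. This quantity estimates $(c(T)-\int_0^sS)/S(s)$. The expectation of its largest error is at most
$$\int_s^{u+2}\sqrt{\frac{S(t)}{mS(s)}}\,dt+\mathbf E\sup_{t\ge s}\Big|\hat S(t)-\frac{S(t)}{S(s)}\Big|=O(m^{-1/2}),$$
by (9) and the Dvoretzky–Kiefer–Wolfowitz inequality. With $m=O(1/\varepsilon^2)$, the error is at most $\varepsilon$ with probability at least $9/10$. The output then costs at most $c^*+3\varepsilon S(s)\le(1+24\varepsilon)c^*$.

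**Lower bound.** We follow Theorem 2.10 of Diakonikolas et al. Consider exponentials with means $\mu_\pm=1\pm10\varepsilon$, for which $c(T)=\mu+(1-\mu)e^{-T/\mu}$. A random buying time that is a $(1+\varepsilon)$-approximation for both would satisfy $\mathbf E[e^{-T/\mu_+}]\ge9/10$ and $\mathbf E[e^{-T/\mu_-}]\le1/10$. This is impossible, since $\mu_+\le2\mu_-$ implies $\mathbf E[e^{-T/\mu_-}]\ge(\mathbf E[e^{-T/\mu_+}])^2$.

The learner must therefore distinguish the two exponentials. By memorylessness, each conditional sample has information $O(\varepsilon^2)$, so $\Omega(1/\varepsilon^2)$ samples are needed. □
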